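# A Gap-ETH-Tight Approximation Scheme for the Ordered p-Centdian Problem on a Tree

Claude

*Autonomous unpublished manuscript*

**Abstract:** The p-centdian problem balances efficiency against equity by adding the largest weighted customer distance to the total weighted distance. We replace the largest distance by an ordered sum with arbitrary nonincreasing, nonnegative weights $\lambda$. This model also contains the convex ordered p-median problem. We define an index $H(\lambda,\varepsilon)$ and give a $(1+\varepsilon)$-approximation algorithm on trees whose running time is $2^{O(H)}$ times a polynomial. For $n$ customers the index is always $O(\log n/\sqrt\varepsilon)$, which lowers the exponent of $n$ from $O(1/\varepsilon)$ to $O(1/\sqrt\varepsilon)$. For the Gini weights the index is $O(1/\sqrt\varepsilon)$. Under the Gap Exponential Time Hypothesis (Gap-ETH), both running times are optimal up to a constant factor in the exponent, even on weighted paths. Under the same hypothesis, for every polynomial-time computable sequence of weight vectors and every fixed small $\varepsilon$, the best exponent is of order $H/\log n$ whenever this ratio tends to a sufficiently large limit.

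## 1. INTRODUCTION

A planner who places $p$ servers on a network usually cares both about total travel and about the customers who are served worst. Halpern [7] combined the two concerns in the centdian objective. Tamir, Pérez-Brito, and Moreno-Pérez [16] solved the p-centdian problem on trees in $O(pn^6)$ time. They list candidate values of the center term and solve a separable, median-type problem for each value. They close by asking whether this exhaustive search can be avoided.

The maximum is only one measure of equity. A standard generalization sorts the distances and gives larger weights to the larger ones [11]. Exact polynomial algorithms on trees are known for two-valued weights [8, 9, 15]. For the general ordered model, Puerto and Rodríguez-Chía [13] showed that there is no finite dominating set of polynomial size, even on paths.

Aouad and Segev [1] obtained a $(2+\varepsilon)$-approximation on trees by replacing the objective with one of a list of separable surrogates. The same device underlies the constant-factor algorithms for general metrics [4, 5]. The surrogates of Chakrabarty and Swamy [5] lose only a factor $1+\varepsilon$, and there are $(n/\varepsilon)^{O(1/\varepsilon)}$ of them. Together with the dynamic program of Tamir [14], they give an approximation scheme on trees with that running time. We know of no faster scheme for general weights.

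All these methods enumerate. In this paper, we ask how much enumeration given weights and a given accuracy require, and whether an algorithm of another kind could do better.

We now define the model. Let $T=(V,E)$ be a tree with edge lengths, let $A(T)$ be the set of points on its edges, and let $d$ be the induced distance. Every node $v$ has a weight $w_v\ge0$. Some nodes $v_1,\dots,v_n$, called *customers*, have a second weight $u_i\ge0$. For $X\subseteq A(T)$, the *value* of customer $i$ is $\delta_i(X)=u_id(v_i,X)$. Given $\lambda_1\ge\dots\ge\lambda_n\ge0$ with $\lambda_1>0$, put

$$C(\delta)=\sum_{k=1}^n\lambda_k\delta_{(k)},\qquad M(X)=\sum_{v\in V}w_v\,d(v,X),$$

where $\delta_{(1)}\ge\dots\ge\delta_{(n)}$ are the sorted values. The *ordered p-centdian problem* is to choose a set $X$ of at most $p$ points minimizing

$$F(X)=C(\delta(X))+M(X).$$

In the *discrete* model we require $X\subseteq V$. Our results hold for both models unless we say otherwise. The vector $\lambda=(1,0,\dots,0)$ gives the doubly weighted problem of [16], and $w=0$ gives the convex ordered p-median problem.

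Let $\Lambda(k)=\lambda_1+\dots+\lambda_k$, interpolated linearly to a concave function on $[0,n]$. A *window* is an interval of ranks $(l,r]$ with integer ends $0\le l<r\le n$. Let $D(l,r)$ be the largest amount by which $\Lambda$ exceeds its chord over $[l,r]$, and let $\eta(l,r)=D(l,r)/\Lambda(r)$. For $0<\varepsilon\le1$, define

$$H(\lambda,\varepsilon)=\max\sum_i\Big(1+\Big\lfloor\log\frac{\eta(l_i,r_i)}{\varepsilon}\Big\rfloor\Big),$$

where the maximum is over all families of disjoint windows with $\eta(l_i,r_i)\ge\varepsilon$. Logarithms are to base 2. The index can be computed in polynomial time as a longest path in an acyclic graph on $0,\dots,n$.

We present a $(1+\varepsilon)$-approximation algorithm that uses $2^{O(H)}|V|^{O(1)}$ arithmetic operations (Section 2). We then show that every window beyond rank $\varepsilon^{-2}$ can encode a number of edges of a maximum cut instance proportional to its contribution to $H$ (Section 3). Under Gap-ETH, this gives matching lower bounds on paths. For a prescribed $\lambda$, these instances use both $u$ and $w$. The worst-case exponent $\Theta(1/\sqrt\varepsilon)$ is optimal already for $w=0$ (Section 4).

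## 2. APPROXIMATING THE ORDERED p-CENTDIAN PROBLEM

For $\delta\ge0$, let $N(z)$ be the number of entries of $\delta$ that exceed $z$. Then

$$C(\delta)=\int_0^\infty\Lambda(N(z))\,dz.\tag{1}$$

If at each level $z$ we replace $\Lambda$ by a line lying above it, the integral becomes a separable upper bound on $C$. We show that few choices of these lines are needed. Throughout the section, let

$$K=K(\varepsilon)=H(\lambda,\varepsilon)+\lceil\log n\rceil+1.$$

### 2.1. Two Properties of the Index

**Lemma 2.1.** *The ranks can be partitioned into at most $2K$ windows, called pieces, each of which has $\eta<\varepsilon$ and contains no power of two in its interior.*

*Proof.* Cut at $1,2,4,\dots$ to obtain $\lceil\log n\rceil+1$ ranges. Scan each range from the left, and close the current piece when one more rank would make $\eta\ge\varepsilon$. A window of length one has $\eta=0$, so the pieces are nonempty. Extend by one rank each piece that was closed in this way. Every second one of these extended windows gives a disjoint family with $\eta\ge\varepsilon$. Hence there are at most $2H$ of them. ∎

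**Lemma 2.2.** $K(\varepsilon/2)\le20K(\varepsilon)$.

*Proof.* Take a family attaining $H(\lambda,\varepsilon/2)$. Its windows with $\eta\ge\varepsilon$ contribute at most $2H(\lambda,\varepsilon)$. Every other window contributes 1, and at most $2K$ of these are not contained in a piece.

Consider a piece $(l,r]\ne(0,1]$, so that $r\le2l$. A window $(l',r']$ of the family inside it satisfies

$$D(l',r')\ge\tfrac\varepsilon2\Lambda(r')\ge\tfrac\varepsilon4\Lambda(r)>\tfrac14D(l,r).$$

Let $f$ be $\Lambda$ minus its chord over $[l,r]$. The total variation of $f$ there is $2D(l,r)$, and its variation on $[l',r']$ is at least $D(l',r')$. So the piece contains fewer than eight such windows. The piece $(0,1]$ contains none. Thus $H(\lambda,\varepsilon/2)\le2H(\lambda,\varepsilon)+18K$. ∎

### 2.2. A Finite Dominating List

The next theorem plays the role of the finite dominating set in [16]. Its proof uses adaptive dyadic subdivision, a technique of Birman and Solomjak [2].

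**Theorem 2.3.** *Given $B>0$, one can construct a list of $2^{O(K)}$ pairs $(\gamma,\varphi)$, where $\gamma\ge0$ and $\varphi$ is a nondecreasing convex piecewise linear function with $O(K)$ breakpoints, such that:*

1. *Every pair satisfies $C(\delta)\le\gamma+\sum_i\varphi(\delta_i)$ for all $\delta\ge0$.*
2. *For each $\delta\ge0$ with $C(\delta)\le B$, some pair satisfies $\gamma+\sum_i\varphi(\delta_i)\le C(\delta)+36\varepsilon B$.*

*Proof.* For the $j$th piece $(l,r]$, let $\psi_j$ be the line obtained by raising the chord over $[l,r]$ by $D(l,r)$. By concavity, $\psi_j\ge\Lambda$ on $[0,n]$. On $[l,r]$ we have

$$\psi_j-\Lambda\le2\varepsilon\Lambda.\tag{2}$$

Indeed, $\psi_1(x)=\lambda_1x$, and every other piece has $r\le2l$ and $D(l,r)<\varepsilon\Lambda(r)$.

Consider every partition of $[0,B/\lambda_1)$ into at most $6K$ cells that arises by repeated bisection. Label the cells with piece indices, nonincreasing from left to right, in every possible way. Give the label 1 to $[B/\lambda_1,\infty)$. There are at most $4^{6K}2^{8K}$ labeled partitions. For each of them, write the line labeling level $z$ as $x\mapsto a(z)+b(z)x$, and set

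$$\gamma=\int_0^\infty a(z)\,dz,\qquad\varphi(y)=\int_0^yb(z)\,dz.$$

The function $b$ is nonnegative and nondecreasing. Also $\gamma+\sum_i\varphi(\delta_i)=\int(a(z)+b(z)N(z))\,dz$, so property 1 follows from (1).

Now fix $\delta$ with $C(\delta)\le B$. Then $N(z)=0$ for $z\ge B/\lambda_1$. For a cell $Q=[z,z')$, put $l_Q=N(z')$, $r_Q=N(z)$, and $D_Q=D(l_Q,r_Q)$, with $D_Q=0$ if $l_Q=r_Q$. Call $Q$

- *heavy* if $|Q|\,\Lambda(r_Q)>B/K$;
- *bent* if $|Q|\,D_Q>\varepsilon B/K$.

Starting from $[0,B/\lambda_1)$, bisect every cell that is heavy or bent. The process stops, since short cells are neither. We count the bisected cells.

Since $\Lambda\le n\lambda_1$, the heavy cells have at most $1+\log(nK)$ different lengths. A heavy cell of length $\ell$ starts in the initial interval $I_\ell=\{z:\Lambda(N(z))>B/(K\ell)\}$. There are at most $1+|I_\ell|/\ell$ such cells. Summing a geometric series for each $z$ gives

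$$\sum_\ell\frac{|I_\ell|}{\ell}\le\int_0^\infty\frac{2K\Lambda(N(z))}{B}\,dz\le2K.$$

So there are at most $4K$ heavy cells.

No descendant of a nonheavy cell is heavy. Hence every bisected nonheavy cell contains a minimal bisected cell $Q$ that is bent and not heavy. If $Q'\supseteq Q$ is not heavy, then

$$|Q'|\Lambda(r_Q)\le|Q'|\Lambda(r_{Q'})\le B/K<|Q|D_Q/\varepsilon,$$

and so $|Q'|/|Q|<\eta(l_Q,r_Q)/\varepsilon$. Thus $\eta(l_Q,r_Q)>\varepsilon$, and $Q$ lies in at most $1+\lfloor\log(\eta(l_Q,r_Q)/\varepsilon)\rfloor$ nonheavy cells, itself included. Minimal bisected cells are disjoint, and therefore so are their windows $(l_Q,r_Q]$. By the definition of the index, at most $H$ nonheavy cells are bisected. The final partition has at most $6K$ cells.

Label each final cell $Q$ by the first piece whose closure contains $x=(l_Q+r_Q)/2$, and let $\psi$ be its line. These labels are nonincreasing. The function $\psi-\Lambda$ is convex and nonnegative, so on $[l_Q,r_Q]$ it is at most the sum of its two end values. By (2), this sum is

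$$2\big(\psi(x)-\Lambda(x)\big)+\big(2\Lambda(x)-\Lambda(l_Q)-\Lambda(r_Q)\big)\le4\varepsilon\Lambda(r_Q)+2D_Q.$$

Since $Q$ is neither heavy nor bent, it adds at most $6\varepsilon B/K$ to the error. Summing over the cells proves property 2. ∎

### 2.3. The Algorithm and Its Complexity

We use the following result of Tamir [14]: Given a tree with $\nu$ nodes and a nondecreasing function $f_v$ at each node, a set $X$ of at most $p$ nodes minimizing $\sum_vf_v(d(v,X))$ can be found in $O(p\nu^2)$ time.

**Theorem 2.4.** *For every $\lambda$ and $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximate ordered p-centdian of a tree can be computed with $2^{O(H(\lambda,\varepsilon))}|V|^{O(1)}$ arithmetic operations.*

*Proof.* For a listed function $\varphi$, consider the problem of minimizing

$$\sum_i\varphi(u_id(v_i,X))+M(X).\tag{3}$$

The discrete version is solved by [14]. For the continuous version we proceed as in [16]. Add as nodes the $O(Kn|V|)$ points $y$ at which some $u_id(v_i,y)$, with $u_i>0$, is a breakpoint of $\varphi$. With the allocation fixed, (3) is linear in the position of each server between adjacent nodes. So an optimal solution consists of nodes, and [14] applies.

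Let $B_0$ be the optimal value of the p-median problem with objective $\lambda_1\sum_i\delta_i(X)+M(X)$. The optimal value $F^*$ lies in $[B_0/n,B_0]$. If $B_0=0$, we are done. Otherwise, for each $B=2^{-j}B_0$ with $0\le j\le\lceil\log n\rceil$, solve (3) for every listed $\varphi$. Return the solution with the smallest $F$.

One value of $B$ satisfies $F^*\le B\le2F^*$. For this value, choose the pair given by property 2 for an optimal solution. By property 1, the minimizer $X$ of (3) for this pair has $F(X)\le(1+72\varepsilon)F^*$. Finally, run the algorithm with $\varepsilon/128$ in place of $\varepsilon$. By Lemma 2.2, this multiplies $K$ by at most a constant. ∎

## 3. A MATCHING LOWER BOUND ON A PATH

Inside a window, two groups of customers interact through the order of their values. We let one server move a group past many other groups. The position of this server then carries a number of bits proportional to $1+\log(\eta/\varepsilon)$.

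Define $H'(\lambda,\varepsilon)$ in the same way as $H$, but using only windows with $l\ge\varepsilon^{-2}$. We allow nodes to coincide. Separating them by sufficiently small distances changes all objective values negligibly and does not affect the time bounds below.

**Theorem 3.1.** *For each $\Delta$ there are $\varepsilon_0>0$ and a polynomial time algorithm with the following property. The input is a rational vector $\lambda$ of length $n$, a rational $\varepsilon\le\varepsilon_0$, and a graph $G$ of maximum degree at most $\Delta$ with $m$ edges, where $1\le m\le H'(\lambda,\varepsilon)/24$. The output is a number $Z=O(m)$ and an instance with vector $\lambda$ on a path with $O(n)$ nodes. In both the continuous and the discrete model, its optimal value is*

$$Z-\frac{\varepsilon}{32}\,\operatorname{maxcut}(G).$$

The proof occupies Sections 3.1–3.3. Implied constants depend only on $\Delta$. We delete the isolated vertices of $G$ and put $\zeta=\varepsilon/32$.

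### 3.1. The Intended Values

Take windows $(l_i,r_i]$, in increasing order, that attain $H'$. Give window $i$ the capacity $\beta_i=1+\lfloor\frac16\log(\eta(l_i,r_i)/\varepsilon)\rfloor$. Then $\sum\beta_i\ge H'/6\ge4m$. Put

$$c_i=\big(\Lambda(r_i)-\Lambda(l_i)\big)\sum_{j\ge i}\frac1{\Lambda(r_j)}.$$

Exchanging the order of summation shows that $\sum c_i$ is at most the number of windows, and hence at most $\sum\beta_i$. So the windows with

$$c_i\le2\beta_i\tag{4}$$

have total capacity at least $2m$. Replace each edge of $G$ by two opposite arcs. Distribute the $2m$ arcs among the windows satisfying (4), within their capacities. Discard every window that receives no arc.

**Blocks.** Fix a remaining window $(l,r]$ with parameters $D$ and $\eta$. Suppose that it received $\beta$ arcs, and let $P=2^\beta$. Since $(P/2)^6\le\eta/\varepsilon\le1/\varepsilon$,

$$P\le2\eta/\varepsilon,\qquad P^2\le4\eta/\varepsilon,\qquad P^3\le8/\sqrt\varepsilon.\tag{5}$$

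Let $f$ be $\Lambda$ minus its chord over $[l,r]$. Choose an integer $k^*$ with $f(k^*)=D$, and put $g=r-k^*$. Then

$$\sum_{k=l+1}^{k^*}(\lambda_k-\lambda_{k+g})=f(k^*)+f(l+g)\in[D,2D].$$

Each summand is nonnegative and at most $\Lambda(l)/l\le\varepsilon^2\Lambda(r)$. By (5), this is at most $D/(4P)$ when $\varepsilon\le1/8$. Cutting greedily, we can therefore divide $(l,k^*]$ into consecutive *blocks* $R_1,\dots,R_{2P-2}$ with

$$J_s:=\sum_{k\in R_s}(\lambda_k-\lambda_{k+g})\ge\frac D{4P}.$$

**Slots.** Give block $R_s$ an interval of levels, its *slot*, of length $e_s=\zeta/J_s$. The *height* $h=\sum_se_s$ of the window satisfies

$$h\le\frac{P^2\varepsilon}{4D}\le\frac1{\Lambda(r)}.\tag{6}$$

Stack the slots of all windows without gaps, upward from level $1/\Lambda(n)$, so that blocks with smaller ranks have higher slots. The ranks outside the windows form maximal *runs*. The *level* of a run is the top level of the window that follows it, or $1/\Lambda(n)$ if none follows.

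**Customers.** There are three kinds of customers, $n$ in total.

- Each rank in a run has one *filler*, whose intended value is the level of the run.
- Each block $R_s$ has $|R_s|$ customers. Their common intended value lies at a fraction $y_s\in[0,1]$ of the way up its slot.
- Each window has $g$ *moving* customers. Their common intended value lies at a fraction $x\in[0,1]$ of the way up the window's slots. Let $y'_s(x)$ be the fraction of slot $s$ below this value.

Let $n_s$ be the rank just before $R_s$. At almost every level in slot $s$, the count $N$ equals $n_s$, plus $|R_s|$ if the block is above that level, plus $g$ if the moving customers are above it. Moreover,

$$\Lambda(n_s+|R_s|)+\Lambda(n_s+g)-\Lambda(n_s)-\Lambda(n_s+|R_s|+g)=J_s.$$

Hence, for the intended values, (1) gives

$$C=\text{const}+\sum_{\text{windows}}\sum_s\Big(\alpha_sy_s+\alpha'_sy'_s(x)-\zeta\min\{y_s,y'_s(x)\}\Big),\tag{7}$$

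where $\alpha_s=e_s(\Lambda(n_s+|R_s|)-\Lambda(n_s))$ and $\alpha'_s=e_s(\Lambda(n_s+g)-\Lambda(n_s))$. By (6), we have $\sum_s\alpha_s\le1$ in each window, and $C\le1+2m$.

**Encoding the arcs.** Each vertex $a$ of $G$ has a variable $x_a\in[0,1]$. In each window, list the 0–1 vectors indexed by its arcs in a Gray code order $\sigma^0=0,\sigma^1,\dots,\sigma^{P-1}$. Step $j$ changes the coordinate of a single arc $(a,b)$. Set the fractions $y_s$ of the $(2j-1)$st and $2j$th lowest slots of the window to

- $x_a$ and $1-x_b$, if the coordinate changes from 0 to 1;
- $1-x_a$ and $x_b$, if it changes from 1 to 0.

Let $\xi_j$ be the value of $x$ that puts the moving customers at the top of the lowest $2j$ slots, with $\xi_0=0$. By induction on $j$,

$$\sum_s\min\{y_s,y'_s(\xi_j)\}=j+\sum_{(a,b)}\sigma^j_{ab}(x_a-x_b).\tag{8}$$

Put $\kappa=2Dh$, so that $\kappa\le P^2\varepsilon/2$ by (6). While the moving value crosses slot $s$, the function $\zeta\sum_s\min\{y_s,y'_s(x)\}$ has slope at most $hJ_s\le\kappa$ in $x$. Define

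$$U(x)=\min_j\big(\zeta j+\kappa|x-\xi_j|\big).$$

The slope bound and (8) imply

$$\min_{x\in[0,1]}\Big(U(x)-\zeta\sum_s\min\{y_s,y'_s(x)\}\Big)=-\zeta\sum_{(a,b)}\max\{x_a-x_b,0\},\tag{9}$$

and the minimum is attained at some $\xi_j$. To see the lower bound, compare $x$ with the point $\xi_j$ that attains $U(x)$. For the upper bound, use $U(\xi_j)\le\zeta j$ and choose the best vector $\sigma^j$.

### 3.2. The Path

The path consists of widely separated *components*, each with its own coordinate and a *quota* of servers. We let $p$ be the sum of the quotas. Customers have $w=0$. A *load* is a noncustomer node with positive weight $w$. An *anchor* is a load whose weight exceeds $\lambda_1\sum_iu_i$ plus the total weight of all loads that are not anchors.

A server at $x\in[0,1]$ gives the value $z+ex$ to a customer of weight $u=e$ located at $-z/e$. It gives the value $z+e(1-x)$ to such a customer located at $1+z/e$. We use these placements below.

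**Filler components** have quota 1. Each consists of an anchor and, at distance 1, one filler whose weight is its intended value.

**Vertex components** have quota 1. The component of vertex $a$ contains all block customers whose intended values depend on $x_a$. They are placed so that a server at $x_a$ gives these values. The coefficient of $x_a$ in the terms $\alpha_sy_s$ of (7) has absolute value at most $2\Delta$. We cancel it with two loads at 0 and 1, with weights in $[\Delta,3\Delta]$.

**Window components** have quota 2. Let $L=\lceil1/\sqrt\varepsilon\,\rceil$. The component has an anchor at $2L$ and nodes at all points $\xi_j$. It also contains the moving customers, placed so that a server at $x\in[0,1]$ gives their intended value. We add loads whose cost, for servers at $x$ and $2L$, is

$$\text{const}+U(x)-\sum_s\alpha'_sy'_s(x).\tag{10}$$

The sum in (10) has slopes in $[0,1]$, and its slope changes by $hJ_s$ between slots $s$ and $s+1$. The function $U$ has slopes $\pm\kappa$ and at most $2P$ breakpoints. So the absolute slope changes of (10) total at most $5P\kappa$, which is at most $20\sqrt\varepsilon$ by (5). We realize (10) as follows:

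- For a slope increase of $\omega$ at $x_0$, put a load $\omega/2$ at $x_0$.
- For a slope decrease of $\omega$ at $x_0$, put a *distant* load $\omega$ at $L+x_0/2$. Its distance to the nearer server is $L-x_0/2-\max\{x-x_0,0\}$.
- Correct the remaining linear term with loads at 0 and 1, each of weight at least 1 and at most $O(1)$.

These loads cost $O(1)$ in total, because $20\sqrt\varepsilon\,L=O(1)$.

The path has $O(n)$ nodes, since a window contains at least $2P-2$ ranks. The construction takes polynomial time.

Call a solution *regular* if it has a server at every anchor and one server in the segment $[0,1]$ of every vertex component and window component. Regular solutions produce the intended values and cost $O(m)$. By (7) and (10), there is a computable constant $Z$ such that every regular solution costs

$$Z+\sum_{\text{windows}}\Big(U(x)-\zeta\sum_s\min\{y_s,y'_s(x)\}\Big).$$

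By (9), minimizing over the window servers leaves $Z-\zeta\sum_{ab\in E(G)}|x_a-x_b|$. The last sum is convex, so it is maximized at a 0–1 vector. Thus the best regular solution uses only nodes and costs $Z-\zeta\operatorname{maxcut}(G)$. In particular, $Z=O(m)$.

### 3.3. Regular Solutions Are Optimal

Define $\hat F(X)$ as the sum of the following nonnegative terms:

- the cost of each load;
- for each window $(l,r]$, the ordered sum of its own customers with weights $\lambda_{l+1},\dots,\lambda_r$;
- for each filler, its value times the mean of $\lambda$ over its run.

Sorting maximizes $C$ over all assignments of ranks to customers, so $\hat F\le F$. Equality holds for regular solutions. It therefore suffices to show that $\hat F$ has a regular minimizer.

We first bound the terms of a regular solution. By (4) and (6), the term of window $i$ is at most $c_i+1=O(\log(1/\varepsilon))$. Every window has $\Lambda(r)-\Lambda(l)\ge D\ge\varepsilon\Lambda(r)$, and hence

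$$h\le\frac1{\Lambda(r)}\le\frac1\varepsilon\Big(\frac1{\Lambda(l)}-\frac1{\Lambda(r)}\Big).$$

By telescoping, a run ending at rank $k$ has level at most $1/(\varepsilon\Lambda(k))$. Since $k\ge\varepsilon^{-2}$, the mean of $\lambda$ over the run is at most $\Lambda(k)/k\le\varepsilon^2\Lambda(k)$. So a filler term is at most $\varepsilon$. A component contains customers of at most $2\Delta$ windows. Consequently, in a regular solution, the terms involving any one component total $O(\log(1/\varepsilon))$.

Now let $X$ minimize $\hat F$, and assign each server to its nearest component. Every component has a load of weight at least 1. If the separation is large enough, every component therefore has a server and is served only by its own servers. Every anchor carries a server, since otherwise moving the nearest server onto it would decrease $\hat F$.

Call a window component *failed* if it has no server in $[-L/2,L/2]$, and let $q$ be the number of these. Only a failed component can be below its quota, and only by one server. So at most $q$ components are above their quotas. Call a component *exceptional* if it is failed or above its quota. There are at most $2q$ exceptional components.

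In every other vertex or window component, move the server that is not at an anchor to the nearest point of $[0,1]$. This does not increase $\hat F$:

- In a vertex component, the loads gain at rate at least $2\Delta$. By (6), each of at most $2\Delta$ window terms loses at rate at most 1.
- In a window component, this server serves all nodes with coordinate at most 1. The loads in $[0,1]$ gain at rate at least 2. The window term loses at rate at most 1, and the distant loads lose at rate at most $20\sqrt\varepsilon\le1$.

Finally, give each exceptional component its quota of servers in regular positions. The whole solution is now regular. Before this step, the load at 0 of each failed component cost at least $L/2$. After it, all affected terms total $O(q\log(1/\varepsilon))$. Since $L\ge1/\sqrt\varepsilon$, the step does not increase $\hat F$ when $\varepsilon_0$ is small enough. This completes the proof of Theorem 3.1. ∎

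### 3.4. The Time Bound

Gap-ETH [6, 10] asserts that, for some $\rho_0>0$, no $O(2^{\rho_0m})$ time algorithm distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates a fraction $\rho_0$ of the clauses. The linear-size, gap-preserving reductions of Papadimitriou and Yannakakis [12] turn it into the following statement:

(∗) There are $\Delta$ and $\rho>0$ such that no $O(2^{\rho m})$ time algorithm estimates, within an additive error $\rho m$, the maximum cut of a graph with $m$ edges and maximum degree at most $\Delta$.

**Theorem 3.2.** *Assume Gap-ETH. There is a constant $c>0$ with the following property. Let $\tau\ge1$. Let a weight vector $\lambda^n$ of length $n$, a number $\varepsilon_n\le c$, and an integer $\mu(n)$ be computable from $n$ in $O(n^\tau)$ time. Suppose that, for all large $n$,*

$$\frac\tau c\log n\le\mu(n)\le H'(\lambda^n,\varepsilon_n),\qquad\mu(n+1)\le2\mu(n).$$

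*Then no algorithm finds $(1+c\varepsilon_n)$-approximate solutions to the path instances of Theorem 3.1 for $(\lambda^n,\varepsilon_n)$ in $O(2^{c\mu(n)})$ time.*

*Proof.* Given a graph as in (∗) with $m$ large, find the least $n$ with $\mu(n)\ge24m$. Then $\mu(n)\le48m$ and $n^\tau\le2^{48cm}$. Building the instance and running the supposed algorithm takes $2^{O(cm)}$ time. The value of the returned solution determines the maximum cut within $32cZ=O(cm)$. For small $c$, this contradicts (∗). ∎

## 4. OPTIMAL RUNNING TIMES

A *criterion* is a sequence of weight vectors $\lambda^n$ computable in $O(n^\tau)$ time for some $\tau\ge1$. For a fixed accuracy, the two preceding sections determine the exponent up to constants.

**Corollary 4.1.** *Assume Gap-ETH. There is a constant $C_0$ such that, for every criterion and every fixed rational $\varepsilon\le1/C_0$:*

1. *If $H(\lambda^n,\varepsilon)\le\gamma\log n$ for all large $n$, then a $(1+\varepsilon)$-approximation on trees takes $|V|^{O(1+\gamma)}$ operations. This part is unconditional.*
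2. *If $H(\lambda^n,\varepsilon)\ge\gamma\log n$ for all large $n$, with $\gamma\ge C_0\tau$, then it cannot be found in $O(|V|^{\gamma/C_0})$ time, even on paths with data of length $n^{O(\tau)}$.*

*Proof.* Part 1 is Theorem 2.4. For part 2, a constant number of applications of Lemma 2.2 gives $H(\lambda^n,\varepsilon/c)\ge H(\lambda^n,\varepsilon)/C_1-\log n-2$ for an absolute constant $C_1$. For fixed accuracy, $H-H'$ is bounded independently of $n$. Apply Theorem 3.2 with $\varepsilon_n=\varepsilon/c$ and $\mu(n)=\lfloor\gamma/(2C_1)\rfloor\lfloor\log n\rfloor$. ∎

A scheme is *efficient* if its running time is a function of $\varepsilon$ times a polynomial of fixed degree.

**Corollary 4.2.** *A criterion has an efficient scheme on trees if $H(\lambda^n,\varepsilon)=o(\log n)$ for every fixed $\varepsilon$. Under Gap-ETH, it has none, even on paths, if $H(\lambda^n,\varepsilon_1)=\Omega(\log n)$ for some fixed $\varepsilon_1$.*

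*Proof.* The first claim follows from Theorem 2.4. In the second case, there are $\Omega(\log n)$ disjoint windows with $\eta\ge\varepsilon_1$. Each contributes at least $\log(\varepsilon_1/\varepsilon)$ to $H(\lambda^n,\varepsilon)$. So $\gamma$ in Corollary 4.1 can be made arbitrarily large by decreasing $\varepsilon$. ∎

We turn to the worst case. The rate $1/\sqrt\varepsilon$ is familiar from the metric entropy of convex functions of one variable [3].

**Corollary 4.3.** *For arbitrary $\lambda$, a $(1+\varepsilon)$-approximation on trees takes $n^{O(1/\sqrt\varepsilon)}|V|^{O(1)}$ operations. Under Gap-ETH, there is $c'>0$ such that, for every sufficiently small fixed $\varepsilon$, it cannot be found in $O(|V|^{c'/\sqrt\varepsilon})$ time. This holds even for the convex ordered p-median problem ($w=0$) on weighted paths.*

*Proof.* A window contributes at most $2\sqrt{\eta/\varepsilon}$ to the index. At most $\lceil\log n\rceil$ disjoint windows contain a power of two in their interiors. A window inside $[2^i,2^{i+1}]$ has

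$$D(l,r)\le\tfrac14(r-l)(\lambda_{l+1}-\lambda_r),\qquad\Lambda(r)\ge2^i\lambda_{2^i}.$$

By the Cauchy–Schwarz inequality, disjoint windows in this range have $\sum\sqrt\eta\le1/2$. Thus $H\le3\lceil\log n\rceil/\sqrt\varepsilon$, and Theorem 2.4 applies.

For the lower bound, let $\lambda_k=1/\lceil\sqrt k\,\rceil=k^{-1/2}-O(1/k)$. Adding the excesses of $\Lambda$ over a chord at $l+j$ and $r-j$ gives

$$2D(l,r)\ge j(\lambda_{l+j}-\lambda_{r-j+1}).\tag{11}$$

Take $l\ge\varepsilon^{-2}$, $j=\lceil4\sqrt\varepsilon\,l\rceil$, and $r=l+3j$. As $\varepsilon\to0$, (11) gives $D\ge(4-o(1))\varepsilon\sqrt l$, uniformly in $l$. Since $\Lambda(r)\le2\sqrt r$, we get $\eta\ge\varepsilon$ for small $\varepsilon$. Consecutive windows of this form show that $H'=\Omega(\log n/\sqrt\varepsilon)$ for $n\ge\varepsilon^{-4}$. Theorem 3.2 now gives the bound when loads are allowed.

It remains to remove the loads. In a regular solution, every load costs at most some constant $C_2$. Replace a load $w$ by $Q=\lceil C_2\Lambda(n)/\lambda_n\rceil=O(n)$ coincident customers of weight $w/(Q\lambda_n)$. Extend $\lambda$ by repeating $\lambda_n$. Assigning the new ranks to the new customers shows that the new objective is at least $F$. In a regular solution, the new values are at most $1/\Lambda(n)$ and the old values are at least $1/\Lambda(n)$, so the objectives agree. Hence the optimal value is unchanged. The new path has $O(n^2)$ nodes, which only halves the constant in the exponent. ∎

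The Gini weights are $\lambda_k=2(n-k)+1$. For them, $C(\delta)=n\sum_i\delta_i+\frac12\sum_{i,j}|\delta_i-\delta_j|$.

**Corollary 4.4.** *For the Gini weights, a $(1+\varepsilon)$-approximation on trees takes $2^{O(1/\sqrt\varepsilon)}|V|^{O(1)}$ operations. Under Gap-ETH, no scheme runs in $2^{o(1/\sqrt\varepsilon)}$ times polynomial time, even on weighted paths.*

*Proof.* At integers, $\Lambda(k)=k(2n-k)$. Hence

$$\sqrt{\eta(l,r)}\le\frac{r-l}{2\sqrt{rn}}\le\frac{\sqrt r-\sqrt l}{\sqrt n},$$

and so $H\le2/\sqrt\varepsilon$. Conversely, every window of length $2\lceil n\sqrt\varepsilon\,\rceil$ has $\eta\ge\varepsilon$. Apply Theorem 3.2 with $\varepsilon_n=1/\lceil n^{1/3}\rceil$ and $\mu(n)=\lfloor1/(5\sqrt{\varepsilon_n})\rfloor$, using such windows in the second half of the ranks. ∎

## 5. FINAL REMARKS

The index is easy to estimate for other weights. If $\lambda$ changes value $t$ times, then $H\le t(1+\log(1/\varepsilon))$, since each window with $\eta>0$ contains a change. The centdian has $t=1$. For $\lambda_k=1/k$, disjoint windows satisfy $\sum\eta\le1+\ln\Lambda(n)$. Hence $H=O(\varepsilon^{-1}\log\log n)$, and there is an efficient scheme.

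The exponent depends on the fine structure of the weights. For $\lambda_k=2^{-\lfloor\log_4k\rfloor}$ there are $O(\log n)$ changes, and by (11) the windows $(4^j/2,\,2\cdot4^j]$ have $\eta$ bounded away from zero. Under Gap-ETH, the optimal exponent for small $\varepsilon$ is therefore $\Theta(\log(1/\varepsilon))$. For $\lambda_k=1/\lceil\sqrt k\,\rceil$ it is $\Theta(1/\sqrt\varepsilon)$, although the two sequences agree within a constant factor.

Theorem 2.3 does not refer to a tree. It replaces an ordered objective by a short list of separable convex objectives over any feasible set.

Our lower bounds have three limitations. They use nonuniform customer weights. For a prescribed vector $\lambda$, including the Gini weights, they use the median term, which we removed only by extending $\lambda$. They also ignore the first $\varepsilon^{-2}$ ranks, which is harmless for fixed $\varepsilon$ but may matter when $\varepsilon$ decreases with $n$. We do not know whether these restrictions can be lifted.
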